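# Scoring Ontological Consistency in Crowdsourcing: Sharp Limits of Low-Order Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the unlabeled error rate of Strimel and Stelmakh can be improved as a spammer detector in approval voting with an ontology graph on $d$ alternatives. Their classifier thresholds the average of a quadratic polynomial of the ballot. We allow any polynomial of degree $k$, and ask when it separates every hammer from every spammer with approval probability at least $C/d$. This target is the best possible up to the constant.

For ontologies of maximum degree $\Delta$, degree 2 meets the target when $\Delta\le\sqrt d/2$ and can fail once $\Delta$ may be a constant factor larger. When $\Delta\le\rho(d-1)$ for a fixed $\rho$, degree 3 meets it for $\rho<1/2$, degree 4 for $\rho<(\sqrt5-1)/2$, and degree 5 for all $\rho<1$. Both critical densities are sharp. At any fixed density between the critical one and 1, almost every ontology has an error-free hammer whose statistics of that degree exactly equal those of such a spammer.

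## 1 Introduction

Crowdsourcing platforms pay for answers that are hard to verify, so some workers answer at random. Telling these *spammers* from diligent *hammers* is a basic step in collecting labels. For example, [KOS14] infer reliability by comparing workers with one another. Another direction uses known relations between the labels: [BBM13] and [PPMH17] use such relations to assess predictors on unlabeled data.

Strimel and Stelmakh [SS17] bring this idea to approval voting, where a worker may select several answers [SZP15]. Their *unlabeled error rate* is the average number of dissimilar pairs that a worker approves together. Three observations lead us to ask how much better a score of this kind could be.

First, a diligent worker approves alternatives similar to the one she believes is correct. These need not be similar to each other, so dissimilar pairs can occur on a perfectly good ballot.

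Second, a worker whose approvals are $k$-wise independent looks like a spammer, on average, to every polynomial of degree $k$. This duality is standard; see [BGP12], and [AN08] for graphs with $k$-wise independent edges. Here the graph is fixed, and we ask whether a $k$-wise independent set of vertices can *always* have one member adjacent to all the others.

Finally, on a random ontology this becomes a question about small subgraph counts. [JS92] construct graphs whose three-vertex counts equal their random-graph expectations, and [NPS18] determine how closely larger counts can be matched. We use their signed-count expansion, but we must match the counts with a mixture of graphs that each have a dominating vertex. Our scores of order 3, 4 and 5 are relatives of the star counts in [YZZ24]. That work compares means with variances in a fixed planted model, whereas our hammers can adjust the rest of the ballot to cancel the signal exactly.

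In this work we determine which degree is needed as the ontology becomes denser. To our knowledge these thresholds are new.

## 2 Problem Formulation

### 2.1 Setting

The ontology is a graph $G=(V,E)$ on $d\ge2$ alternatives with maximum degree $\Delta$. Adjacent alternatives are *similar*, and $E'$ is the set of dissimilar pairs. A worker answers $n$ questions independently. Each answer is a *ballot* $X\subseteq V$, with indicator vector $x$ and size $r=|X|$. We use the worker classes of [SS17, Section 3].

- A **$q$-spammer** approves each alternative independently with probability $q$.
- A **hammer** approves her believed answer $U$, any neighbors of $U$, and $L$ other alternatives, where $\Pr[L=\ell]\le2^{-\ell}$ for all $\ell\ge1$. We impose this bound only on average over $U$, and we allow empty ballots, with $L=0$. Both conventions enlarge the class.
- A **perfect hammer** never submits an empty ballot and always has $L=0$.

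A *cone* is a graph with a vertex adjacent to all the others. A ballot is *consistent* if $G[X]$ is a cone. Thus a perfect hammer is any distribution on consistent ballots. Our guarantees hold for all hammers, while the lower bounds of Section 4 use only perfect hammers.

### 2.2 Proposed Idea

A *score of order $k$* is a polynomial $f(x)$ of degree at most $k$. A *test of order $k$* labels a worker a spammer when the average of such a score over her ballots is at least some threshold. The unlabeled error rate uses the order-2 score $\sum_{uv\in E'}x_ux_v$.

A hammer *$k$-imitates* the $q$-spammer if her ballots are identically distributed and $\Pr[S\subseteq X]=q^{|S|}$ for all $|S|\le k$. Define
$$\lambda_k(G)=\sup\{qd:\text{ some hammer $k$-imitates the $q$-spammer}\}.$$
This is the largest expected ballot size at which a spammer can hide from scores of order $k$.

**Lemma 2.1.** *Fix $G$ and a hammer who $k$-imitates the $q$-spammer. As $n\to\infty$, every test of order $k$ misclassifies one of the two with probability at least $1/2-o(1)$. This holds even if its score and threshold depend on $n$ and on both workers.*

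For every $G$ and $k\ge1$,
$$1\le\lambda_k(G)\le\Delta+3. \tag{1}$$
The upper bound holds because a hammer has $\mathbf E r\le\Delta+3$, so it is achieved by counting approvals. For the lower bound, the $1/d$-spammer satisfies $\Pr[r\ge\ell+1]\le1/(\ell+1)!\le2^{-\ell}$. She is therefore herself a hammer, and no classifier can do better than a threshold of order $1/d$.

## 3 Hammers and Spammers

Fix $\rho\in(0,1)$ with $\Delta\le\rho(d-1)$, and put $\alpha=1-\rho$. For each $v$, set $w_{vu}=1$ when $u$ is a neighbor of $v$. Give the other $u\ne v$ a common weight in $[0,1]$, so that the $d-1$ weights have mean $\rho$. Let
$$Y_v=\sum_{u\ne v}w_{vu}x_u,\qquad Z_v=\sum_{u\ne v}(w_{vu}-\rho)x_u .$$
For $k=3,4,5$ define the order-$k$ score
$$f_k=\frac{a_k+b_k}{2}\,r^{k-1}-\sum_v x_vP_{k,v}$$
using the table below. In each row, $a_k>b_k$ exactly when $\rho<\rho_k$.

| $k$ | $P_{k,v}$ | $a_k$ | $b_k$ | $\rho_k$ |
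|---|---|---|---|---|
| 3 | $Z_v^2$ | $\alpha^2$ | $\rho\alpha$ | $1/2$ |
| 4 | $Y_vZ_v^2$ | $\alpha^2$ | $\rho^2\alpha$ | $(\sqrt5-1)/2$ |
| 5 | $Z_v^4$ | $\alpha^4$ | $0$ | $1$ |

Also let $f_2=W-r(r-1)/4$, where $W$ counts ordered pairs of approved alternatives at distance greater than 2 in $G$.

**ORDER-$k$ CLASSIFICATION ALGORITHM**

- Average $f_k$ over the worker's ballots.
- Report a spammer if the average is at least $K$, and a hammer otherwise.

**Theorem 3.1.** *For each $\rho\in(0,1)$ there are constants $K,C$ such that the following holds whenever $\Delta\le\rho(d-1)$. Suppose that either $k=2$ and $\Delta\le\sqrt d/2$, or $k\in\{3,4,5\}$ and $\rho<\rho_k$. Then $\lambda_k(G)\le C$, and the algorithm errs with probability at most $C/n$ on every hammer and on every $q$-spammer with $q\ge C/d$. In addition, $\lambda_4(G)\le C\sqrt d$ without the restriction $\rho<\rho_4$.*

**Corollary 3.1.1.** *For $k$ and $G$ as in Theorem 3.1, let all spammers have $q\ge C/d$ and let $\epsilon,\delta\in(0,1/2]$. Then $n=O_\rho(\log\frac1{\epsilon\delta})$ questions suffice to classify a $1-\epsilon$ fraction of the workers correctly with probability $1-\delta$, by taking a majority over batches of questions.*

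For comparison, [SS17] require $q\ge c\sqrt{(\Delta+1)/|E'|}$ with $c>2\sqrt2$, which here is of order $\sqrt{\Delta+1}/d$. Their bound on $n$ also has a further factor of order $q^{-4}$. All proofs are in Appendix A.

## 4 Results and Analysis

We now show that the restrictions on orders 2, 3 and 4 are necessary.

### 4.1 Scoring Pairs

**Theorem 4.1.** *Let $d$ be a power of two and $48\sqrt d\le D\le d$. There is an ontology on $d$ alternatives with $\Delta\le D$ on which a perfect hammer 2-imitates a $q$-spammer with $qd>D/48$.*

By (1), in this range no score of order 2 beats counting approvals by more than a constant factor in the worst case.

Taking $D=48\sqrt d$ gives $q>d^{-1/2}$, while $\sqrt{(\Delta+1)/|E'|}=O(d^{-3/4})$. By Lemma 2.1, Theorem 3.1 of [SS17] therefore fails for general graphs under the hammer definition of their Section 3, and no other quadratic score repairs it. Their proof omits dissimilar pairs among the neighbors of $U$. There are no such pairs when $G$ is a disjoint union of cliques, as in their experiment. (Their appendix restates the hammer condition with every approval other than $U$ counted. Our example does not address that narrower reading.)

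### 4.2 Scoring Triples and Quadruples

Our main result is that the densities $\rho_3=1/2$ and $\rho_4=(\sqrt5-1)/2$ are exact. Let $G(d,\rho)$ denote the binomial random graph. With high probability its maximum degree is $(\rho+o(1))d$.

**Theorem 4.2.** *Let $k\in\{3,4\}$ and $\rho_k<\rho<1$, and fix any sufficiently large $\lambda$. With probability tending to 1 as $d\to\infty$, the ontology $G(d,\rho)$ has a perfect hammer who $k$-imitates the $\lambda/d$-spammer. In particular, $\lambda_k(G(d,\rho))\to\infty$ in probability.*

Informally, a spammer's ballot has $\sum_{v\in X}Z_v^2\approx\rho\alpha r^2$, and an imitating hammer must stay within this budget. Her believed answer alone costs $\alpha^2r^2$, which is affordable when $\rho>1/2$.

At order 4 she must also cancel the contribution $\alpha^3r^3$ of that answer to $\sum_{v\in X} Z_v^3$. The cheapest way is to include, with probability $\alpha^3/\rho^3$, an alternative with $Z_v\approx-\rho r$. The total cost becomes $\alpha^2r^2/\rho$, which is affordable when $\rho^2+\rho>1$. The proof shows that none of the other constraints, of which there are order $d^k$, creates a further obstruction.

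### 4.3 Measuring the Loss

Theorem 4.2 gives no rate of divergence. At higher densities we find the exact rates.

**Theorem 4.3.** *There are constants $\rho_*<1$ and $c>0$ such that each of the following holds, for infinitely many $d$, on some ontology with $\Delta\le\rho_*(d-1)$.*

1. *A perfect hammer 3-imitates the $1/2$-spammer.*
2. *A perfect hammer 4-imitates a $q$-spammer with $qd\ge c\sqrt d$.*

| Bound on $\Delta$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $\sqrt d/2$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $D\in[48\sqrt d,\rho(d-1)]$, $\rho<\rho_3$ | $\Theta(D)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\rho(d-1)$, $\rho_3<\rho<\rho_4$ | $\Theta(d)$ | unbounded | $\Theta(1)$ | $\Theta(1)$ |
| $\rho(d-1)$, $\rho_4<\rho<1$ | $\Theta(d)$ | unbounded | unbounded | $\Theta(1)$ |
| $\rho(d-1)$, $\rho_*\le\rho<1$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(\sqrt d)$ | $\Theta(1)$ |

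Table 1: Worst-case $\lambda_k$ for fixed $\rho$. Polynomial lower bounds hold along infinite sequences of $d$.

## 5 Discussion

We found where each low-order replacement for the unlabeled error rate stops being optimal. Order 5 is the least order that reaches the $1/d$ threshold at every fixed density below 1.

The lower bounds concern worst-case hammers and tests that threshold an average. We do not claim that human workers behave like our constructions. We leave open the behavior at exactly $\rho_3$ and $\rho_4$, the growth rates just above these densities, and ontologies whose density tends to 1.

## A Proofs

*Proof of Lemma 2.1.* The score $f$ has the same mean $\mu$ for both workers. For either worker, let $p_0$ be the least positive probability of a ballot. Then $|f-\mu|\le\sqrt{\operatorname{Var}f/p_0}$ almost surely.

By the Berry–Esseen theorem, the average is at least $\mu$ with probability at least $1/2-O((p_0n)^{-1/2})$, uniformly in $f$. The same holds for the average being at most $\mu$. Both statements are trivial if the variance is zero. So a threshold at most $\mu$ fails on the hammer, and a larger one fails on the spammer. □

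*Proof of Theorem 3.1.* Implied constants depend only on $\rho$. First let $k\in\{3,4,5\}$, $j=k-1$ and $\gamma=(a_k-b_k)/2>0$.

**Hammers.** The empty ballot has score 0. On any other ballot,
$$|Y_U-r|\le L+1,\qquad |Z_U-\alpha r|\le L+1,\qquad Y_U,|Z_U|\le r.$$
Hence $P_{k,U}\ge a_kr^j-4(L+1)r^{j-1}$. Every $P_{k,v}$ is nonnegative, so
$$f_k\le-\gamma r^j+4(L+1)r^{j-1}\le O\big((L+1)^j\big). \tag{2}$$

**Spammers.** Assume $qd\ge1$, and condition on $r$ and on $v\in X$. Then $Z_v$ is a sum of $r-1$ draws without replacement from numbers in $[-1,1]$ with mean 0 and variance at most $\rho\alpha$. Drawing with replacement instead can only increase the expectation of a convex function of the sum [Hoe63, Theorem 4]. So, under this conditioning,
$$\mathbf EZ_v^2\le\rho\alpha r,\qquad \mathbf E|Z_v|^t=O(r^{t/2})\quad(1\le t\le8).$$
Using $Y_v\le\rho r+|Z_v|$ and $Y_v\le r$, and Cauchy–Schwarz for the second bound, we obtain
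$$\mathbf E[f_k\mid r]\ge\gamma r^j-O(r^{j-1/2}),\qquad \mathbf E[f_k^2\mid r]=O(r^{2j}).$$
Since $r$ is binomial with mean $qd$, this gives
$$\mathbf Ef_k\ge\Omega\big((qd)^j\big)-O(1),\qquad \mathbf Ef_k^2=O\big((qd)^{2j}\big). \tag{3}$$

**Order 2.** Put $j=2$. A hammer has $W\le2Lr$, so $f_2\le O((L+1)^2)$. Each vertex has at most $\Delta^2\le(d-1)/2$ others within distance 2. So a spammer has $\mathbf Ef_2\ge q^2d(d-1)/4$. Also $|f_2|\le r^2$, and (3) holds again.

**Conclusion.** The final bound in (2) has bounded mean and variance. Take $K$ to exceed that mean by at least 1 for all hammers. Take $C$ so large that $\mathbf Ef_k\ge2K$ and $\mathbf Ef_k=\Omega((qd)^j)$ whenever $qd\ge C$. The means are then separated, so $\lambda_k\le C$. Chebyshev's inequality gives error $O(1/n)$ for both classes.

For the last claim, use the order-4 score $\frac12\alpha^4r^4-\sum_{v\in V}Z_v^4$. For hammers it satisfies (2), exactly as $f_5$ does. For spammers, $Z_v=\sum_{u\ne v}(w_{vu}-\rho)(x_u-q)$ has $\mathbf EZ_v^4\le4(qd)^2$. The mean score is thus at least $\frac12\alpha^4(qd)^4-4d(qd)^2$, which exceeds every hammer's mean once $qd\ge C\sqrt d$. □

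*Proof of Corollary 3.1.1.* A batch of $\lceil4C\rceil$ questions errs with probability at most $1/4$. A majority over $O(\log\frac1{\epsilon\delta})$ batches errs with probability at most $\epsilon\delta$. Apply Markov's inequality to the fraction of misclassified workers, as in [SS17]. □

*Proof of Theorem 4.1.* Let $t$ be the power of two with $D/24<t\le D/12$, and let $s=d/t$. Then $t>4s$. Let $\mathbb F$ be the field of order $t$, let $B$ be an additive subgroup of order $s$, and let $\pi:\mathbb F\to B$ be an additive surjection. Choose $\gamma_1,\gamma_2,\gamma_3$ in distinct cosets of $B$.

**The ontology.** Take $V=\mathbb F\times B$. The point $(i,y)$ has *row* $i$ and *diagonal* $i+y$. Distinct points never share both, and the involution $\phi(i,y)=(i+y,y)$ exchanges rows with diagonals.

Following the idea of affine hashing [CW79], define for $(a,b)\in\mathbb F\times B$ the block $\{(i,\pi(ai)+b):i\in\mathbb F\}$. Its three *leaders* are its points in the rows $a+\gamma_j$. They lie on distinct diagonals. Join each leader to the rest of its block, and add the images of these edges under $\phi$. Each point lies in $t$ blocks and leads three, so $\Delta\le2(3t+3t)\le D$.

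**The hammer.** Pick a uniform block. Give the diagonals uniform random bits, conditioned on the three leaders' diagonals having odd sum. Given the block, these bits are pairwise independent. Approve the points of the block whose diagonal has bit 1. Some leader is approved, so the ballot is consistent.

A point lies in the block with probability $1/s$. Two points in different rows both lie in it with probability $1/s^2$. So each point is approved with probability $q=1/(2s)$. A pair is approved with probability $0$ if it shares a row, $2q^2$ if it shares a diagonal, and $q^2$ otherwise.

Finally, apply $\phi$ to the ballot with probability $1/2$. Every pair now has probability $q^2$, and $qd=t/2>D/48$. □

The proof of Theorem 4.2 uses two lemmas. In both, $k\in\{3,4\}$, the density $\rho\in(\rho_k,1)$ is rational, $\alpha=1-\rho$ and $\sigma^2=\rho\alpha$. For a graph $H$ put $e_{ab}=\mathbf 1\{ab\in E(H)\}-\rho$, and define the signed counts
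$$S_F(H)=\sum_{\psi:V(F)\hookrightarrow V(H)}\ \prod_{ij\in E(F)}e_{\psi(i)\psi(j)},$$
where the sum is over injections. Let $\mathcal F_k$ be the set of graphs with between 2 and $k$ vertices, none isolated. We write $P_j$ for the path on $j$ vertices.

**Lemma A.1.** *For all large $m$, the origin is interior to the convex hull of the vectors $(S_F(H))_{F\in\mathcal F_k}$, where $H$ ranges over cones on $m$ vertices.*

*Proof.* Let $T=\sum_{a<b}e_{ab}=S_{K_2}/2$. Since $e_{ab}^2=\sigma^2+(1-2\rho)e_{ab}$,
$$Q:=T^2-\binom m2\sigma^2=(1-2\rho)T+S_{P_3}+\tfrac14S_{2K_2}.$$
So we may change coordinates linearly. For $k=3$ we use $T,S_{P_3},S_{K_3}$. For $k=4$ we add $Q$, $S_{K_{1,3}}$, $S_{C_4}$, and $S_F$ for
$$F\in\mathcal D=\{P_4,\ \text{triangle with a pendant edge},\ K_4-e,\ K_4\}.$$

Prescribe a sign $\varepsilon$ for each coordinate. It suffices to construct a random cone whose expected coordinates strictly have these signs, for then no nonzero linear functional is nonnegative on all cones. For $k=3$, choose the unused signs arbitrarily.

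**Constants.** For $k=3$ let $\tau=0$. For $k=4$ take $\tau$ close to $\alpha^3/\rho^3$, with $\alpha^3-\tau\rho^3$ of sign $\varepsilon_{K_{1,3}}$. We can arrange, for a small $\eta>0$, that
$$\alpha^2+\tau\rho^2<(1-\eta)^2\sigma^2,\qquad \tau\rho^2+2\eta<\sigma^2/2. \tag{4}$$
For $k=3$ this follows from $\alpha<\rho$. For $k=4$ we have $\alpha<\rho^2$. At $\tau=\alpha^3/\rho^3$ this gives $\alpha^2+\tau\rho^2=\alpha^2/\rho<\sigma^2$ and $\tau\rho^2/\sigma^2=\alpha^2/\rho^2<\alpha<1/2$.

Fix an integer $g$ such that $\rho g$ is an integer and $1/g<\alpha^4(\eta/8)^3$. Split the vertices as $\{u,u'\}\cup B\cup R$, where $|R|=\eta m+O(1)$ and $g$ divides $|B|$. We first build a random graph $H_0$ on $B\cup R$. Below, $F$ is a connected member of $\mathcal F_4$.

**Step 1: a nearly regular background.** Divide $B$ into groups of size $g$. Between each two groups, independently place a uniform $\rho g$-regular bipartite graph. Inside groups, place edges independently with probability $\rho$.

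Each $e_{ab}$ has mean zero. If $a\ne a'$ share a group and $c$ lies in another, regularity and symmetry give
$$\mathbf Ee_{ac}e_{a'c}=-\sigma^2/(g-1).$$
A term of $S_F$ has mean zero if it uses an edge inside a group, or exactly one edge between some two groups. Therefore the expected $P_3$ count on $B$ is $-\sigma^2|B|(|B|-g)$.

Only $O(m^2)$ injections meet at most two groups. A term with nonzero mean that meets three or more groups must be a 4-cycle with two opposite vertices in one group. These terms total at most $2m^3\sigma^4/(g-1)\le m^3/g$. So on $B$ the expected $C_4$ count has absolute value at most $m^3/g+O(m^2)$, and every other connected count has expectation $O(m^2)$.

**Step 2: gadgets.** Give the vertices of $R$ independent uniform signs $s_a$. Given these signs, sample all pairs of $H_0$ that meet $R$ independently, making $ab$ an edge with probability $\rho+\alpha M_{ab}$. Here $M_{ab}\in\{0,\pm1\}$ vanishes outside the following vertex-disjoint gadgets in $R$. Since $F$ is connected, $\mathbf ES_F(H_0)$ is the sum of the contributions of $B$ and of the gadgets.

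*(a) Paths on three vertices.* If $\varepsilon_{P_3}=+1$, take two complete bipartite graphs with parts of size $\lfloor m^{0.7}\rfloor$. Put $M=1$ on one and $M=-1$ on the other. Only bipartite $F$ with an even number of edges survive. The contribution is $+\Theta(m^{2.1})$ to $P_3$ and $O(m^{2.8})$ to $C_4$.

*(b) Triangles.* On $\lfloor m^{0.7}\rfloor$ vertices put $M_{ab}=\varepsilon_{K_3}s_as_b$. Only $F$ with all degrees even survive. The contribution is $\varepsilon_{K_3}\Theta(m^{2.1})$ to $K_3$ and $O(m^{2.8})$ to $C_4$.

*(c) Four-cycles.* Let $h\in(\eta m/8,\eta m/4]$ be a power of two. Between two sets of size $h$ put $M_{ab}=s_as_bA_{ab}$. Here $A$ is the all-ones matrix if $\varepsilon_{C_4}=+1$, and a Hadamard matrix otherwise. Only $C_4$ survives. Writing $A_a$ for the rows, its contribution is
$$2\alpha^4\sum_{a\ne a'}\big(\langle A_a,A_{a'}\rangle^2-h\big).$$
This equals $2\alpha^4h^2(h-1)^2$ in the first case and $-2\alpha^4h^2(h-1)$ in the second.

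*(d) The graphs in $\mathcal D$.* For each $J\in\mathcal D$ and each signing $\kappa:E(J)\to\{\pm1\}$ with product $\varepsilon_J$, take a separate blow-up of $J$ with parts of size $\lfloor m^{0.6}\rfloor$. Put $M=\kappa(ij)$ between parts $i$ and $j$ for $ij\in E(J)$.

After summing over $\kappa$, a homomorphism $F\to J$ survives only if it covers all edges of $J$ with multiplicities of the same parity. If these are odd, it is onto the vertices and edges of $J$, so it is an isomorphism. If they are even, then $F$ has an even number of edges. In that case $F$ cannot be $K_4$ or a triangle with a pendant edge, since either would cover some edge exactly once. So $F$ is $P_3$ or $C_4$.

The contribution is therefore $\varepsilon_J\Theta(m^{2.4})$ to $J$, $O(m^{1.8})$ to $P_3$, and $O(m^{2.4})$ to $C_4$.

*(e) Edges.* On at most $\eta m/4$ vertices take a graph of bounded degree, on whose edges $M$ is constantly $1$ or constantly $-1$. This shifts $\mathbf ET$ by any prescribed amount of size $O(m)$, up to an error $O(1)$. It contributes $O(m)$ to every connected count. We choose the amount in Step 4.

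The gadgets use at most $3\eta m/4+o(m)$ vertices, so they fit in $R$. Adding the contributions, and using the choice of $g$ for $C_4$, gives:

| $F$ | $\mathbf ES_F(H_0)$ |
|---|---|
| $K_2$ | $O(m)$ |
| $P_3$ | $+\Theta(m^{2.1})$ if $\varepsilon_{P_3}=+1$; otherwise $-((1-\eta)^2\sigma^2+o(1))m^2$ |
| $K_3$ | $\varepsilon_{K_3}\Theta(m^{2.1})$ |
| $C_4$ | $\varepsilon_{C_4}\Omega(m^3)$ |
| $J\in\mathcal D$ | $\varepsilon_J\Theta(m^{2.4})$ |
| $K_{1,3}$ | $O(m^2)$ |

**Step 3: the two special vertices.** Join $u$ to every other vertex, so that the resulting graph $H$ is a cone. Independently of $H_0$, with probability $\tau$ give $u'$ no further neighbors. Otherwise join $u'$ to each vertex of $H_0$ independently with probability $\rho$.

Injections that use both $u$ and $u'$ contribute $O(m^{|V(F)|-2})$. Those that use exactly one, as the image of $i\in V(F)$, contribute
$$\big(\alpha^{\deg i}+\tau(-\rho)^{\deg i}\big)\,\mathbf ES_{F-i}(H_0).$$
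Each isolated vertex of $F-i$ supplies a factor $m-O(1)$. So passing from $H_0$ to $H$ adds

- $(\alpha^2+\tau\rho^2)m^2+O(m)$ for $P_3$;
- $O(m)$ for $K_3$;
- $(\alpha^3-\tau\rho^3)m^3+O(m^{2.1})$ for $K_{1,3}$;
- $O(m^{2.1})$ for the other connected graphs on four vertices.

By (4) and the choice of $\tau$, every coordinate other than $T$ and $Q$ now has its prescribed sign.

**Step 4: the coordinates $T$ and $Q$.** The pairs at $u'$ contribute at most $\tau\rho^2m^2+O(m)$ to $\operatorname{Var}T$. The pairs inside $B$ contribute $O(m)$. The pairs of $H_0$ meeting $R$ contribute at most $|R|m/4$ given the signs, and the signs contribute at most $h^2+m^{1.4}$. Hence $\operatorname{Var}T\le(\tau\rho^2+\eta)m^2$ for large $m$.

If $\varepsilon_Q=-1$, use gadget (e) to make $\mathbf ET=\varepsilon_T\eta m+O(1)$. Then $\mathbf EQ<0$ by (4). If $\varepsilon_Q=+1$, make $\mathbf ET=\varepsilon_Tm+O(1)$. Then $\mathbf EQ>0$. □

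The *profile* of $H$ lists, for each unlabeled graph $A$ with $1\le|A|\le k$ vertices, the number $N_A(H)$ of vertex sets that induce $A$. Put
$$\pi_A=\Pr[G(|A|,\rho)\cong A],\qquad \beta_A=\lambda^{|A|}\pi_A/|A|!.$$
Thus $\beta$ is the expected profile of $G(N,\rho)$, where $N$ is Poisson with mean $\lambda$.

**Lemma A.2.** *For all large $\lambda$, some finitely supported distribution on cones has expected profile $\beta$ and gives positive weight to every cone with at most $k+1$ vertices.*

*Proof.* It suffices to show that $\beta$ is interior to the convex hull of the profiles of cones. We can then give the small cones a little weight and represent the remainder within the hull.

If $\beta$ is not interior, some nonzero affine function $\ell$ is nonnegative on these profiles and has $\ell(\beta)\le0$. Expanding each edge indicator as $\rho+e_{ab}$ gives, for every graph $H$ on $m$ vertices,
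$$\ell(H)=p(m)+\sum_{F\in\mathcal F_k}p_F(m)S_F(H).$$
Here $p$ and the $p_F$ are polynomials of degree at most 4. Signed counts have mean zero in $G(m,\rho)$, so $\mathbf Ep(N)=\ell(\beta)\le0$.

By Lemma A.1 there is an $m_0$, independent of $\ell$ and $\lambda$, such that $p(m)\ge0$ for integers $m\ge m_0$. Moreover, equality forces every $p_F(m)$ to vanish.

Let $\Pi\ge0$ be the largest value of $p$ at $\lfloor\lambda\rfloor,\dots,\lfloor\lambda\rfloor+4$. Each of these points has Poisson mass $\Omega(\lambda^{-1/2})$. Lagrange interpolation gives $|p(m)|=O(\lambda^4\Pi)$ for $0\le m<m_0$. Hence
$$0\ge\mathbf Ep(N)\ge\big(\Omega(\lambda^{-1/2})-O(\lambda^4)\Pr[N<m_0]\big)\Pi.$$
The bracket is positive for large $\lambda$, since $\Pr[N<m_0]$ is exponentially small. So $\Pi=0$ and $p\equiv0$, and then every $p_F\equiv0$.

Thus $\ell$ vanishes on all graphs. Evaluating it on graphs with $0,1,\dots,k$ vertices in turn shows that all its coefficients vanish, a contradiction. □

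*Proof of Theorem 4.2.* Adding edges preserves perfect hammers. By coupling with a slightly sparser random graph, we may assume that $\rho$ is rational. Fix $\lambda$ and the distribution of Lemma A.2, and let $m_1$ bound the sizes of its cones.

By Chernoff and union bounds, with high probability $G=G(d,\rho)$ has the following extension property. Uniformly over all sets of at most $m_1$ vertices and all patterns of adjacency to such a set, the number of vertices with that pattern is $1+o(1)$ times its expectation. Fix any sequence of graphs with this property.

**Approximate imitation.** Draw a cone $H$ as in Lemma A.2, and then a uniform $X\subseteq V$ with $G[X]\cong H$. Call the law of $X$ $\nu$.

Count embeddings of $H$ one vertex at a time. The extension property shows that $\Pr[S\subseteq X\mid H]$ is the same, up to a factor $1+o(1)$, for all $S$ that induce a given graph $A$. These probabilities sum to $N_A(H)$, and there are $(1+o(1))\pi_Ad^{|A|}/|A|!$ such sets. Averaging over $H$ gives, with $q=\lambda/d$,
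$$\Pr_\nu[S\subseteq X]=(1+o(1))q^{|S|}\qquad\text{uniformly for }|S|\le k. \tag{5}$$
Also, each consistent ballot of size $i\le k+1$ has $\nu$-mass $\Omega(d^{-i})$.

**Exact imitation.** Suppose that for infinitely many $d$ no perfect hammer $k$-imitates the $q$-spammer. By the separating hyperplane theorem, there is then a score
$$f(X)=\sum_{S\subseteq X,\ |S|\le k}c_S$$
that is nonnegative on consistent ballots and has $\sum_Sc_Sq^{|S|}<0$. Put $A_j=d^{-j}\sum_{|S|=j}|c_S|$, and scale $f$ so that $\max_{0\le j\le k}A_j=1$.

By (5), $\mathbf E_\nu f\le o(1)$. Since $f\ge0$ on the support of $\nu$,
$$B_i:=d^{-i}\sum_{X\text{ consistent},\ |X|=i}f(X)=o(1)\qquad(1\le i\le k+1).$$

Set $c_S=0$ for $|S|>k$. If $|S|=j\le k$ and $v$ is a common neighbor of $S$, Möbius inversion gives
$$c_S+c_{S\cup\{v\}}=\sum_{I\subseteq S}(-1)^{|S\setminus I|}f(I\cup\{v\}).$$
Every ballot on the right is consistent. Each $S$ has at least $\rho^kd/2$ common neighbors, and a ballot of size $i$ arises from at most $i\,d^{j+1-i}$ triples $(S,v,I)$. Take absolute values, sum over $(S,v)$, and divide by $d^{j+1}$. This yields
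$$\tfrac12\rho^kA_j\le(j+1)A_{j+1}+\sum_{i=1}^{j+1}iB_i.$$
Since $A_{k+1}=0$, downward induction gives $A_j=o(1)$ for all $j$. This contradicts the scaling. □

*Proof of Theorem 4.3.* Let $k\in\{3,4\}$.

**Amplification.** Suppose a graph $G_0$ has a $k$-wise independent ballot with approval probability $q$ that is consistent with probability at least a constant. In a *join* of copies of $G_0$, alternatives in different copies are similar. A ballot in the join is therefore consistent whenever its part in one copy is.

With independent ballots in a bounded number of copies, the probability of consistency is at least $1/2$. Write the resulting law as $(\nu_0+\nu_1)/2$, where $\nu_1$ is supported on consistent ballots. Join $k+1$ copies of this larger graph. Draw $k+1$ uniform bits conditioned on odd sum, and sample each copy from $\nu_0$ or $\nu_1$ according to its bit. The ballot is always consistent, and any $k$ copies are independent. So it $k$-imitates the $q$-spammer.

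We used boundedly many copies of $G_0$. It thus suffices to find such graphs $G_0$ in which each vertex is dissimilar to a constant fraction of the others. Below, all pairs not declared dissimilar are similar.

**Order 3.** The alternatives are the points of $\mathbb F_2^t$ and the nonconstant affine functions on $\mathbb F_2^t$. A function is dissimilar to its zeros. Each alternative is then dissimilar to at least one sixth of all alternatives.

Choose $a$ uniformly among all affine functions, and approve the points where $a=1$. Independently approve each function with probability $1/2$. Any three distinct points are affinely independent, so the ballot is 3-wise independent. It is consistent when $a$ is nonconstant and approved, which has probability at least $1/4$.

**Order 4: the graph.** Let $m=2^t-1$ be large, and let
$$\mathcal C=\Big\{\big((-1)^{\operatorname{Tr}(ay+by^3)}\big)_{y\in\mathbb F_{2^t}\setminus\{0\}}:a,b\in\mathbb F_{2^t}\Big\}.$$
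This dual BCH code is a subgroup of $\{\pm1\}^m$ of size $(m+1)^2$. A uniform word of $\mathcal C$ has 4-wise independent uniform coordinates; see [ABI86]. Call a word *exceptional* if fewer than $m/4$ of its entries are $-1$. By Chebyshev's inequality, at most a $4/m$ fraction of words are exceptional.

The alternatives are the words, together with $m$ classes of $m$ further alternatives each. A word $z$ is dissimilar to the members of class $i$ if $z_i=-1$ or $z$ is exceptional. There are $(2+o(1))m^2$ alternatives, and each is dissimilar to at least $m^2/4$ others. Define $q$ by $(1-q)^m=1/2$. Then $q\sim(\ln2)/m$, which has the required order.

**Order 4: selecting words.** Let $Z\subseteq\mathcal C$ contain each word independently with probability $q$. The $\ell_\infty\to\ell_2$ norm of the matrix with columns $z\in Z$ is
$$\Lambda=\sup_{\|y\|_2=1}\sum_{z\in Z}|\langle z,y\rangle|.$$
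For unit $y$, the average of $|\langle z,y\rangle|$ over $\mathcal C$ is at most 1. Symmetrization and contraction [LT91] give, with independent uniform signs $\xi_z$,
$$\mathbf E\Lambda\le q|\mathcal C|+4\,\mathbf E\Big\|\sum_{z\in Z}\xi_zz\Big\|_2\le q|\mathcal C|+4\sqrt{q|\mathcal C|m}=O(m).$$
So with probability at least $1/2$ we have $|Z|\ge m/2$ and $\Lambda\le3\mathbf E\Lambda$. Call such $Z$ *good*.

A real matrix with $s$ columns and $\ell_\infty\to\ell_2$ norm $\Lambda$ has a submatrix of at least $s/2$ columns with spectral norm at most $\sqrt{\pi/s}\,\Lambda$ [Tro08, Proposition 2.3]. A good $Z$ therefore has a subset $Z'$ for which
$$\Gamma=\frac1{|Z'|}\sum_{z\in Z'}zz^{\mathsf T}-I$$
has spectral norm at most an absolute constant $C_1$. Its diagonal is zero. Let $\theta=1/(2C_1+1)$ and $M=-\theta\Gamma/(1-\theta)$, so that $\|M\|\le1/2$.

We now use Krivine's device [Kri79]. The spectral norm is submultiplicative under entrywise products. So the entrywise sine $\sin[\pi M/2]$ has norm at most $\sinh(\pi/4)<1$, and $I+\sin[\pi M/2]$ is a correlation matrix. Centered Gaussians with correlation $\varrho$ have signs with correlation $\frac2\pi\arcsin\varrho$. Hence the signs of a Gaussian vector with this correlation matrix have pair correlations $M_{ij}$.

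For good $Z$, define $c\in\{\pm1\}^m$ as follows. With probability $\theta$, take a uniform word of $Z'$ times a uniform sign. Otherwise take the Gaussian signs. The law of $c$ is symmetric under negation and its pair correlations vanish, so its coordinates are uniform and 3-wise independent. For other $Z$, let $c$ be uniform. Overall, $\Pr[c\in Z]\ge\theta/4$.

**Order 4: the ballot.** Replace $(Z,c)$ by $(\zeta Z,\zeta c)$ for an independent uniform $\zeta\in\mathcal C$. This preserves the law of $Z$, the 3-wise independence of $c$ given $Z$, and the event $c\in Z$. It also makes $c$ itself 4-wise independent. Given $c\in Z$, the word $c$ is now uniform in $\mathcal C$.

Approve the words in $Z$. If $c_i=-1$, approve nothing in class $i$. If $c_i=1$, approve an independent $q$-random subset of class $i$ conditioned on being nonempty. By the choice of $q$, a uniform $c_i$ gives exactly the spammer's law on that class.

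Any four alternatives either include no word or meet at most three classes. In both cases they are approved independently with probability $q$. The ballot is consistent whenever $c\in Z$ and $c$ is not exceptional. This has probability at least $(1-4/m)\theta/4$, and amplification completes the proof. □
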